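\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Decentralized Federated Distillation without a Byzantine Error Floor via Credit-Based Gradient Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized federated distillation, clients with different architectures learn from one another's predictions, some of which may be Byzantine. Ma et al.\ check each distillation gradient against a private mini-batch gradient and prove that honest clients reach stationarity up to an error floor. Their $O(T^{-1/2})$ rate over $T$ rounds needs distillation steps of length $O(1/T)$. We remove this restriction with credit-based validation. Each source of knowledge holds a scalar balance, which pays for the estimated harm of its updates. Assuming only a smooth, lower-bounded loss and unbiased gradients of bounded variance, we prove the rate $O(T^{-1/2})$ against any number of Byzantine clients sending unbounded updates. At the same time, with high probability, sources that do not conflict with the true gradient are applied almost in full at step length $\Theta(T^{-1/2})$, and a single accurate source yields the rate $O(1/T)$. For step length $a$ the error is $O(T^{-1/2}+a)$, compared with $O(T^{-1/2}+a^{1/2})$ in the earlier theorem. This is optimal among linear-span methods that retain non-conflicting updates. We also show that the best possible error of gradient surgery, even with unlimited memory, is $\Theta(T^{-1/2}+a^{2/3})$, so the improvement cannot be obtained by a better projection rule.
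\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} distillation lets clients collaborate by exchanging predictions on public data \cite{fedmd}. It needs no common parameter space, and so suits peer-to-peer networks of heterogeneous models. In such a network a Byzantine client can tailor its predictions to each receiver. The one reference that an honest client can always trust is its own labeled data.

Ma, Shen, Tian, Ke and Lyu \cite{ma} use this reference to validate external knowledge. A client computes a private mini-batch gradient, and projects or discards the distillation gradients that oppose it. Their main theorem bounds the average squared gradient norm of each honest client's loss. The bound contains an error floor proportional to the validation noise and to the ratio between the distillation and local step sizes. The rate $O(T^{-1/2})$ follows only for distillation steps of length $O(1/T)$. The distillation steps of the entire run then have total length $O(1)$, while the local step sizes sum to $\Theta(\sqrt T)$.

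The floor can of course be removed by rejecting everything. A meaningful improvement must therefore prove two things together: harmful updates do not slow the client down, and harmless updates are actually applied. One mini-batch cannot tell the two apart, because near stationarity it consists mostly of noise.

Our approach is to control the \emph{cumulative} harm of a source. Each source has a balance that rises when its updates appear to lower the private loss and falls when they appear to raise it. The source is suspended while its balance is low. We arrange the charges so that, apart from a small deposit, distillation cannot increase the expected sum of the loss and the mean balance. Validation noise then cancels over time.

Our contributions are the following (see Table~\ref{tab:rates}).
\begin{enumerate}
\item We prove a stationarity bound for credit-based validation that is independent of the Byzantine messages. It needs no bounded gradients, no regularity of the teachers and no honest majority. With $K$ local steps per round, its leading term is $O((KT)^{-1/2})$.
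\item We prove that non-conflicting sources are retained at the step length of local SGD and are readmitted after an attack. One accurate source improves the rate to $O(1/T)$.
\item We determine the worst-case rate of the unmodified update rule of \cite{ma}, and show that no gradient-surgery rule has a better one.
\item We prove a lower bound that matches the rate of credit-based validation in both $T$ and the step length.
\end{enumerate}

\begin{table}[t]
\caption{Average squared gradient norm for distillation steps of length $a$, with tuned local step size and other constants fixed.\label{tab:rates}}
\centering
\begin{tabular}{|l|c|c|}
\hline
Result & Error & $a$ for rate $T^{-1/2}$\\
\hline\hline
Main theorem of \cite{ma} & $O(T^{-1/2}+a^{1/2})$ & $T^{-1}$\\
\hline
Best surgery rule (here) & $\Theta(T^{-1/2}+a^{2/3})$ & $T^{-3/4}$\\
\hline
Credit validation (here) & $\Theta(T^{-1/2}+a)$ & $T^{-1/2}$\\
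\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:method} presents the method, Section~\ref{sec:theory} analyzes it, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusions} discusses the scope of the results.

\section{Related Work\label{sec:related}}

\subsection{Robust Distillation and Private Validation}

Cronus \cite{cronus} and Roux et al.\ \cite{roux} defend federated distillation by aggregating predictions robustly. The closest work to ours is \cite{ma}, which adds private-gradient validation in a serverless network. We adopt its setting and its measure of convergence.

Trusted data have also been used in parameter space. Zeno++ \cite{zeno} thresholds an inner product with a validation gradient, less a quadratic penalty, and we take the form of our score from it. Its analysis counts accepted updates and leaves the acceptance rate open. ByGARS \cite{bygars} learns reputation scores from auxiliary data. Bant \cite{bant} weights clients by a trial loss, and its bounds retain terms for heterogeneity and for the finite trial set. The value of history against small persistent attacks is known from \cite{alistarh,karimireddy}, which rely on an honest majority. The guard of \cite{guard} admits arbitrary updates by comparing losses, but its authors note that mini-batch comparisons can void its guarantee.

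\subsection{Gradient Surgery with Noisy Gradients}

The projection in \cite{ma} is of the kind used in A-GEM \cite{agem} and PCGrad \cite{pcgrad}. Hsieh et al.\ \cite{bloop} observed that projecting against a mini-batch gradient is biased. Using a moving average, they obtain the rate $O(T^{-1/4})$ for the primary loss with steps of order $T^{-3/4}$. Stochastic dynamic-barrier methods \cite{ahmadi,cortild} use large batches. For example, \cite{cortild} reaches squared gradient norm $\epsilon$ with $O(\epsilon^{-7})$ primary gradients. These methods also certify a stationarity condition for a fixed auxiliary loss, which we do not do, since Byzantine messages need not come from any loss. Our upper bound for the unmodified rule of \cite{ma} adapts the standard analysis of biased SGD \cite{ajalloeian}. The new part there is the matching lower bound.

\subsection{Budgeted Decisions}

Allowing risky actions only while a running budget is sufficient is an established idea. It appears in conservative bandits \cite{conservative}, alpha-investing \cite{foster}, virtual queues \cite{neely} and passivity-based control \cite{hannaford}. In our setting the cost of an action is unbounded, adversarially chosen, and observed through noise that has only two moments. We handle this with a one-sided truncation whose selection bias is covered by a quadratic charge.

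\section{Problem Statement\label{sec:problem}}

There are $N$ clients, each with its own model and private labeled data. They exchange logits on shared unlabeled data. Byzantine clients may collude and send arbitrary, receiver-specific messages. We fix one honest client and omit its index. Its private loss is $F$ and its initial model is a fixed point $\theta^0$. Norms are Euclidean, and $[x]_+=\max\{x,0\}$.

A round of the algorithm in \cite{ma} starts from $\theta^{t,0}=\theta^t$ with $K$ local steps
\begin{equation}
\theta^{t,k+1}=\theta^{t,k}-\eta\, g(\theta^{t,k};\xi^{t,k}).\label{eq:local}
\end{equation}
These are followed by $S$ \emph{projected steps}. In each of them the received logits determine three distillation gradients $g^q$, $q\in\{\mathrm{pred},\mathrm{bd},\mathrm{rel}\}$, and weights $\omega^q\ge0$ that sum to one. The client then draws a private gradient $v$ at its current model and sets
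\begin{equation}
\begin{aligned}
\widetilde g^{q}&=g^q+\frac{[-\ip{v}{g^q}]_+}{\|v\|^2}\,v,\qquad q\in\{\mathrm{pred},\mathrm{bd}\},\\
\widetilde g^{\mathrm{rel}}&=\mathbf 1[\ip{v}{g^{\mathrm{rel}}}>0]\,g^{\mathrm{rel}},
\end{aligned}\label{eq:proj}
\end{equation}
with $0/0=0$. The model moves by $-\alpha_t\sum_q\omega^q\widetilde g^q$, where $0\le\alpha_t\le\alpha$.

The quantity of interest is
\[
\cE_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta^t)\|^2 .
\]
Let $F$ be $L$-smooth, let $G_g^2$ bound the second moment of the private gradients, let $\delta^2$ bound the variance of $v$, and let $G$ bound $\sum_q\omega^q\|g^q\|$. Put
\[
\Delta=F(\theta^0)-\inf F,\qquad\gamma=\eta K,\qquad\rho=S\alpha G/\gamma .
\]
For $\gamma\le1/(4L)$, Theorem~1 of \cite{ma} states that
\begin{equation}
\cE_T\le\frac{2\Delta}{\gamma T}+\frac58L^2\gamma^2G_g^2+L\gamma G_g^2+2\rho\delta+L\alpha G\rho .\label{eq:old}
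\end{equation}
When $\alpha$ and $\gamma$ have the same order, the term $2\rho\delta$ is a constant. We aim to remove it while still applying the updates that do not conflict with $\nabla F$.

\section{Methodology\label{sec:method}}

\subsection{Framework Overview}

A round consists of $K$ local steps, $S\ge0$ projected steps and $R\ge0$ \emph{credit steps}. The choice $R=0$ is the algorithm of \cite{ma}. The choice $S=0$ is the method we propose. Allowing both lets one theorem cover the two cases. A credit step has three parts:
\begin{enumerate}
\item Proposal: the received logits are turned into candidate updates, one for each of $J$ channels.
\item Scoring: each candidate is scored with one fresh private gradient.
\item Settlement: channels with enough credit are applied, and their scores are added to their balances.
\end{enumerate}

\subsection{Distillation Channels}

Number the credit steps of the whole run by $n=1,\dots,RT$. Let $\phi_n$ and $\phi_n^+$ be the models before and after step $n$. Channel $j$ proposes a vector $u_n^j$. Without validation the model would move by $-\frac1J\sum_ju_n^j$.

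The analysis does not depend on how proposals are formed. With $J=3$ and $u^q=3\alpha\omega^qg^q$, the channels are the three modalities of \cite{ma}. With $J=N-1$, one can instead let $u^j$ be $\alpha$ times the distillation gradient that has neighbor $j$ as its only teacher. Each neighbor then has its own balance.

\subsection{Credit-Based Validation and Model Update}

The rule has a reserve $h>0$, a deposit $b>0$ and an opening balance $w\ge0$. Let $W_n^j$ be the balance of channel $j$ at the start of step $n$, with $W_1^j=w$. Once the proposals are fixed, the client draws a private gradient $v_n$ at $\phi_n$ and computes the scores
\begin{equation}
x_n^j=\ip{v_n}{u_n^j}-\Lambda\|u_n^j\|^2,\qquad\Lambda=\frac L2+\frac{2\delta^2}{h}.\label{eq:score}
\end{equation}
With $\chi(x)=h/\max\{h,-x\}\in(0,1]$, the scale of channel $j$ is
\begin{equation}
\lambda_n^j=A_n^j\,\chi(x_n^j),\qquad A_n^j=\mathbf 1[W_n^j\ge h].\label{eq:scale}
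\end{equation}
The model and the balances are updated by
\begin{equation}
\phi_n^+=\phi_n-\frac1J\sum_{j}\lambda_n^ju_n^j,\quad W_{n+1}^j=W_n^j+\lambda_n^jx_n^j+b.\label{eq:update}
\end{equation}
We call the channel \emph{suspended} if $A_n^j=0$ and \emph{shortened} if $\chi(x_n^j)<1$. If neither occurs, its proposal is applied unchanged. Since
\begin{equation}
\lambda_n^jx_n^j=A_n^j\max\{x_n^j,-h\},\label{eq:trunc}
\end{equation}
balances never become negative. We write
\[
\overline W_n=\frac1J\sum_jW_n^j,\qquad B=w+bRT
\]
for the mean balance and the total credit granted to a channel. If $R=0$ we take $w=B=0$.

\subsection{Algorithm Description}

Algorithm~\ref{alg:credit} collects these steps. Like a projected step, a credit step uses one exchange of logits and one private mini-batch. The only additional state is $J$ scalars.

\begin{algorithm}[t]
\caption{Credit-Validated Distillation at an Honest Client\label{alg:credit}}
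\begin{algorithmic}[1]
\State Set $W_1^j=w$ for $j=1,\dots,J$
\For{$t=0,\dots,T-1$}
\State From $\theta^t$, take $K$ local steps \eqref{eq:local}
\State Take $S$ projected steps \eqref{eq:proj} \Comment{none if $S=0$}
\For{$n=tR+1,\dots,(t+1)R$}
\State Exchange logits and form $u_n^1,\dots,u_n^J$
\State Draw $v_n$ and compute \eqref{eq:score} and \eqref{eq:scale}
\State Update the model and the balances by \eqref{eq:update}
\EndFor
\State Let $\theta^{t+1}$ be the current model
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis\label{sec:theory}}

\subsection{Assumptions}

\subsubsection*{Assumption 1 (Smoothness)}
The loss $F$ is bounded below and $\nabla F$ is $L$-Lipschitz.

\subsubsection*{Assumption 2 (Bounded variance)}
Conditionally on everything that has happened in the network before it is drawn, a private gradient is unbiased for $\nabla F$ at the current model. Its mean squared error is at most $\sigma^2$ in a local step and at most $\delta^2$ in a projected or credit step, where $\sigma,\delta>0$.

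\subsubsection*{Assumption 3 (Needed only if $S>0$)}
In every projected step, $\sum_q\omega^q\|g^q\|\le G$.

\smallskip
All three hold in the setting of \cite{ma}, with $\sigma=G_g$ and $\delta\le G_g$. There, Assumption~3 is derived from two further assumptions on the teachers. Nothing is assumed about the proposals $u_n^j$, except that they are fixed before $v_n$ is drawn. This is also the order of operations in \cite{ma}.

\subsection{Main Result}

To state what is retained, we need a measure of the conflict between a channel and the private loss. Let $\cF_n$ be the $\sigma$-field of all events before $v_n$ is drawn. Fix a channel and omit its index. Let $\cG_n\subseteq\cF_n$ be any $\sigma$-field that contains the history up to the start of step $n$. Taking $\cG_n=\cF_n$ judges the realized proposal, and a smaller choice averages over the public mini-batch. Let $a_n$ be a finite $\cG_n$-measurable bound on $\|u_n\|$, and define
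\begin{align*}
c_n&=\E[\ip{\nabla F(\phi_n)}{u_n}\mid\cG_n],\\
s_n^2&=\operatorname{Var}(\ip{v_n}{u_n}\mid\cG_n),\\
d_n&=\big[\Lambda a_n^2+s_n^2/h-c_n\big]_+ .
\end{align*}
We call $d_n$ the \emph{deficit}. The channel is \emph{$a$-benign} at step $n$ if
\[
a_n\le a,\qquad c_n\ge0,\qquad s_n\le\delta a .
\]
Thus a benign channel need not lower $F$. It may, for instance, move the model in directions in which $F$ is flat. The third condition follows from the first when $\cG_n=\cF_n$. It also does so for every $\cG_n$ under the second-moment bound of \cite{ma}, if we take $\delta=G_g$.

Throughout, $\varepsilon\in(0,1)$ and $\ell=1+\ln(1/\varepsilon)$.

\begin{thm}[Convergence and retention under Byzantine distillation]\label{thm:main}
Let Assumptions 1--3 hold and let $0<\gamma\le1/(4L)$. For every behavior of the other clients, Algorithm~\ref{alg:credit} has the following properties.

(i) The iterates satisfy
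\begin{equation}
\begin{aligned}
\cE_T+\frac{2\,\E\overline W_{RT+1}}{\gamma T}&\le\frac{4(\Delta+B)}{\gamma T}+7L\eta\sigma^2\\
&\quad+\min\{5\rho^2,\;2\rho\delta+L\alpha G\rho\},
\end{aligned}\label{eq:main}
\end{equation}
where $\overline W_{RT+1}\ge0$. The last term is zero if $S=0$.

(ii) Fix a channel and a step $n_0$. With probability at least $1-\varepsilon$, for all $n_1\ge n_0$, the number of steps in $[n_0,n_1]$ at which the channel is suspended is at most
\begin{equation}
\bigg\lceil\frac1b\Big[h\ell-W_{n_0}+\sum_{n=n_0}^{n_1}[d_n-b]_+\Big]_+\bigg\rceil .\label{eq:skip}
\end{equation}
Moreover, whenever $d_n\le h/2$, the probability given $\cG_n$ that the channel is shortened at step $n$ is at most $4s_n^2/h^2$.
\end{thm}

For $R=0$, part (i) implies \eqref{eq:old} up to absolute constants. Its noise term is smaller by a factor of order $K$, and its floor is quadratic in $\rho$ for small $\rho$. For $S=0$, the right side of \eqref{eq:main} is, up to absolute constants, the usual bound for SGD without collaboration \cite{ghadimi}, with initial gap $D=\Delta+B$. In this case the choice
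\begin{equation}
\eta=\min\Big\{\frac1{4LK},\sqrt{\frac{D}{L\sigma^2KT}}\Big\}\label{eq:eta}
\end{equation}
gives, for proposals of any size,
\begin{equation}
\cE_T\le11\sigma\sqrt{\frac{LD}{KT}}+\frac{16LD}{T}.\label{eq:tuned}
\end{equation}

\begin{cor}[No error floor]\label{cor:floor}
Let $S=0$, $a>0$ and $2\le\tau\le RT/\ell$. Set
\[
b=\frac{La^2}2+\frac{2\delta a}{\sqrt\tau},\qquad h=\tau b,\qquad w=h\ell .
\]
Then, for arbitrary proposals,
\begin{equation}
\cE_T\le\frac{4\Delta}{\gamma T}+7L\eta\sigma^2+\frac{16R\delta a}{\gamma\sqrt\tau}+\frac{4LRa^2}{\gamma}.\label{eq:tau}
\end{equation}
For each channel and each $n_0$, the following holds with probability at least $1-\varepsilon$. If the channel is $a$-benign at steps $n_0,\dots,n_1$, it is suspended at no more than $\lceil\tau\ell\rceil$ of them, and at none if $n_0=1$. A benign step is shortened with conditional probability at most $1/\tau$.

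In particular, let $\tau=\varepsilon RT/\ell\ge2$, take $\eta$ from \eqref{eq:eta}, and put $\bar\Delta=\Delta+4\ell\delta^2/(\varepsilon L)$. Then
\begin{equation}
\begin{aligned}
\cE_T&\le11\sigma\sqrt{\frac{L\bar\Delta}{KT}}+16L\sigma a\sqrt{\frac RK}\\
&\quad+\frac{16L\bar\Delta}{T}+32L^2a^2R,
\end{aligned}\label{eq:rate}
\end{equation}
which is $O(T^{-1/2})$ for $a=O(T^{-1/2})$.
\end{cor}

\begin{IEEEproof}
We have $B=b(\tau\ell+RT)\le2RTb$, so \eqref{eq:main} gives \eqref{eq:tau}. Since $h\ge2\delta a\sqrt\tau$, a benign step satisfies
\[
d_n\le\frac{La^2}2+\frac{3\delta^2a^2}{h}\le b\le\frac h2,\qquad\frac{4s_n^2}{h^2}\le\frac1\tau .
\]
The retention claims now follow from Theorem~\ref{thm:main}(ii), using $W_{n_0}\ge0$ and $W_1=h\ell$. For $\tau=\varepsilon RT/\ell$,
\[
B\le La^2RT+4\delta a\sqrt{RT\ell/\varepsilon}\le2La^2RT+\frac{4\ell\delta^2}{\varepsilon L}.
\]
Hence $D\le\bar\Delta+2La^2RT$, and \eqref{eq:tuned} gives \eqref{eq:rate}.
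\end{IEEEproof}

To compare \eqref{eq:tau} with \eqref{eq:old}, replace every projected step by a credit step and take $a=3\alpha G$. Up to absolute constants, the floor $2\rho\delta$ is divided by $\sqrt\tau$, and $\tau$ may grow linearly with $T$.

The next corollary uses the balance term in \eqref{eq:main}. It shows that a single parameter setting is safe against every attack and also profits from an accurate teacher, without knowing whether one exists.

\begin{cor}[Acceleration by one accurate channel]\label{cor:fast}
Let $S=0$, $R\ge1$, $h=\delta^2/L$, $b=h/(RT)$ and $w=h\ell$, and take $\eta$ from \eqref{eq:eta}. Then \eqref{eq:tuned} holds with $LD=L\Delta+(\ell+1)\delta^2$. Suppose in addition that one fixed channel always proposes $u_n=g_n/(7L)$ with $\|g_n-\nabla F(\phi_n)\|\le\frac12\|\nabla F(\phi_n)\|$. Whatever the other channels do, there is an event $\Omega_0$ of probability at least $1-\varepsilon$ such that
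\[
\E\bigg[\frac{\mathbf 1_{\Omega_0}}{RT}\sum_{n=1}^{RT}\|\nabla F(\phi_n)\|^2\bigg]\le\frac{103\,JLD}{RT}.
\]
\end{cor}

\begin{IEEEproof}
The first claim holds because $B=(\ell+1)h$. For the second, take $\cG_n=\cF_n$ and $a_n=\|u_n\|$. Squaring the hypothesis gives $\ip{\nabla F(\phi_n)}{g_n}\ge\frac38\|\nabla F(\phi_n)\|^2+\frac12\|g_n\|^2$. As $\Lambda+\delta^2/h=7L/2$, we get
\[
c_n-\Big(\Lambda+\frac{\delta^2}h\Big)\|u_n\|^2\ge\frac{3}{56L}\|\nabla F(\phi_n)\|^2 .
\]
Thus $d_n=0$, and $\E[x_n\mid\cF_n]$ is at least the right side. By \eqref{eq:skip}, the event $\Omega_0$ that the channel is never suspended has probability at least $1-\varepsilon$. By \eqref{eq:trunc}, $J\overline W_{RT+1}\ge\sum_nA_nx_n$. Each $x_n$ is integrable, because $\E\|\nabla F(\phi_n)\|^2<\infty$ (Section~\ref{sec:proof}). Therefore
\[
\frac3{56L}\,\E\sum_nA_n\|\nabla F(\phi_n)\|^2\le J\,\E\overline W_{RT+1}\le\frac{11}2JD,
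\]
where the last step uses \eqref{eq:main} and $\gamma TL\eta\sigma^2\le D$. On $\Omega_0$ every $A_n$ equals one.
\end{IEEEproof}

\begin{cor}[The unmodified algorithm]\label{cor:old}
Let $R=0$, $\alpha\le1$ and $\gamma=\max\{T^{-1/2},\alpha^{2/3}\}/(4L)$. Then $\cE_T=O(T^{-1/2}+\alpha^{2/3})$.
\end{cor}

\begin{IEEEproof}
The three terms on the right of \eqref{eq:main} are $O(T^{-1/2})$, $O(\gamma)$ and $O(\alpha^2/\gamma^2)=O(\alpha^{2/3})$.
\end{IEEEproof}

\subsubsection*{Proof sketch}
The proof of Theorem~\ref{thm:main} has three ingredients.
\begin{enumerate}
\item A credit step raises the loss plus the mean balance by at most $b$ in expectation (Lemma~\ref{lem:potential}). The difficulty is that $\lambda_n^j$ depends on the noise in $v_n$. Lemma~\ref{lem:bias} bounds the resulting bias.
\item After its deficits are added back, the payments of a channel are unlikely ever to total more than a few reserves (Lemma~\ref{lem:drawdown}). Deposits accumulate during a suspension, so suspensions are few.
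\item Local SGD decreases the same potential, and the one-round inequalities telescope.
\end{enumerate}

\subsection{Bounded Cumulative Byzantine Influence}

A shortened proposal pays only the fraction $\chi$ of its quadratic charge. We therefore need a bound on the selection bias that is proportional to $\E\chi$.

\begin{lem}[Selection bias]\label{lem:bias}
Let $Z$ have mean zero and variance $s^2<\infty$. For every $r\in\mathbb R$,
\[
\E[\chi(r+Z)Z]\le\frac{2s^2}{h}\,\E\chi(r+Z).
\]
\end{lem}

\begin{IEEEproof}
Let $\kappa$ denote the left side. We may assume $\kappa>0$. Since $0<\chi\le1$, we have $\kappa\le s$. The function $1/\chi(x)=\max\{1,-x/h\}$ is $(1/h)$-Lipschitz, so
\[
|\chi(x)-\chi(r)|=\chi(x)\chi(r)\Big|\frac1{\chi(x)}-\frac1{\chi(r)}\Big|\le\frac{\chi(r)|x-r|}{h}.
\]
Hence also $\kappa=\E[(\chi(r+Z)-\chi(r))Z]\le\chi(r)s^2/h$. By Jensen's inequality and the Lipschitz bound,
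\[
\frac{\kappa}{\E\chi(r+Z)}\le\kappa\,\E\frac1{\chi(r+Z)}\le\frac{\kappa}{\chi(r)}+\frac{\kappa s}{h}\le\frac{2s^2}h .
\]
\end{IEEEproof}

\begin{lem}[Safety of a credit step]\label{lem:potential}
Under Assumptions 1--2, for arbitrary $\cF_n$-measurable proposals,
\[
\E[F(\phi_n^+)+\overline W_{n+1}\mid\cF_n]\le F(\phi_n)+\overline W_n+b .
\]
\end{lem}

\begin{IEEEproof}
Smoothness, convexity of the squared norm and $(\lambda_n^j)^2\le\lambda_n^j$ give
\[
F(\phi_n^+)\le F(\phi_n)-\frac1J\sum_j\lambda_n^j\Big(\ip{\nabla F(\phi_n)}{u_n^j}-\frac L2\|u_n^j\|^2\Big).
\]
Put $Z^j=\ip{v_n-\nabla F(\phi_n)}{u_n^j}$. Adding the balance update in \eqref{eq:update} cancels the inner products with $\nabla F$ and leaves
\begin{align*}
F(\phi_n^+)+\overline W_{n+1}&\le F(\phi_n)+\overline W_n+b\\
&\quad+\frac1J\sum_jA_n^j\chi(x_n^j)\Big(Z^j-\frac{2\delta^2}h\|u_n^j\|^2\Big).
\end{align*}
Given $\cF_n$, the quantities $A_n^j$, $u_n^j$ and $x_n^j-Z^j$ are fixed, and $Z^j$ has mean zero and variance at most $\delta^2\|u_n^j\|^2$. By Lemma~\ref{lem:bias}, each summand has nonpositive conditional mean.
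\end{IEEEproof}

\subsection{Bound on the Payments of a Channel}

The truncation in \eqref{eq:trunc} turns a variance bound into an exponential tail bound. The argument follows the pattern of Bennett's inequality \cite{bennett}.

\begin{lem}[Cumulative payments]\label{lem:drawdown}
Let Assumption 2 hold. Fix a channel and a step $n_0$, and put $y_n=\max\{x_n,-h\}$. With probability at least $1-\varepsilon$,
\[
\sum_{k=n_0}^{n}A_k(y_k+d_k)\ge-h\ln(1/\varepsilon)\qquad\text{for all }n\ge n_0 .
\]
\end{lem}

\begin{IEEEproof}
We first show that $\E Z=0$ and $\E Z^2\le\mu$ imply
\begin{equation}
\E\exp(-\max\{\mu+Z,-1\})\le1 .\label{eq:mgf}
\end{equation}
The exponent equals $Y-\mu$, where $Y=\min\{-Z,\mu+1\}$. We have $\E Y\le0$ and $\E Y^2\le\mu$. Taylor's formula, $Y\le\mu+1$ and $(1-z)e^z\le1$ give
\begin{align*}
e^Y&=1+Y+Y^2\int_0^1(1-z)e^{zY}\,dz\\
&\le1+Y+Y^2\int_0^1e^{z\mu}\,dz .
\end{align*}
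Hence $\E e^Y\le1+\mu\int_0^1e^{z\mu}dz=e^\mu$, which is \eqref{eq:mgf}.

Now let $Z_n=\ip{v_n}{u_n}-c_n$. Since $\cG_n\subseteq\cF_n$, this variable has mean zero and variance $s_n^2$ given $\cG_n$. The definitions of $x_n$ and $d_n$ yield
\begin{equation}
x_n+d_n\ge Z_n+s_n^2/h .\label{eq:xlower}
\end{equation}
As $d_n\ge0$, it follows that $y_n+d_n\ge\max\{Z_n+s_n^2/h,-h\}$. Apply \eqref{eq:mgf} conditionally, with $Z=Z_n/h$ and $\mu=s_n^2/h^2$. Since $A_n\in\{0,1\}$ is $\cG_n$-measurable, we obtain
\[
\E\big[e^{-A_n(y_n+d_n)/h}\mid\cG_n\big]\le1 .
\]
All earlier steps are $\cG_n$-measurable. Therefore $\exp(-h^{-1}\sum_{k=n_0}^nA_k(y_k+d_k))$ is a nonnegative supermartingale started at one. By Ville's inequality \cite{ville}, such a process ever exceeds $1/\varepsilon$ with probability at most $\varepsilon$.
\end{IEEEproof}

\subsection{Proof of the Main Result\label{sec:proof}}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
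We treat (A) the local steps and (B) the projected steps, (C) combine them with the credit steps to prove part (i), and (D) prove part (ii).

At any moment, let $\Psi\ge0$ be the current value of $F-\inf F$ plus the current mean balance. Assumption~1 implies $\|\nabla F\|^2\le2L(F-\inf F)\le2L\Psi$. The one-step inequalities below and Lemma~\ref{lem:potential} show by induction that $\E\Psi$ stays finite. Thus $\nabla F$ is square integrable at every iterate.

(A) Fix a round $t$. Write $\zeta_k^2=\E\|\nabla F(\theta^{t,k})\|^2$ and
\[
\bar\zeta^2=\frac1K\sum_{k<K}\zeta_k^2,\qquad X_t=\max_{0\le k\le K}\zeta_k^2,\qquad\nu^2=L\eta\sigma^2 .
\]
By smoothness and Assumption~2,
\[
\E F(\theta^{t,k+1})\le\E F(\theta^{t,k})-\eta\Big(1-\frac{L\eta}2\Big)\zeta_k^2+\frac{\eta\nu^2}2 .
\]
Summing over $k$ and using $L\eta\le1/4$ gives
\begin{equation}
\E F(\theta^{t,K})\le\E F(\theta^t)-\tfrac78\gamma\bar\zeta^2+\tfrac12\gamma\nu^2 .\label{eq:sgd}
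\end{equation}
The gradient errors are martingale differences, so for all $k,k'\le K$,
\[
\big(\E\|\theta^{t,k}-\theta^{t,k'}\|^2\big)^{1/2}\le\gamma\bar\zeta+\eta\sigma\sqrt K .
\]
Choose $k'$ with $\zeta_{k'}\le\bar\zeta$. Since $\nabla F$ is $L$-Lipschitz and $L\gamma\le1/4$, every $k\le K$ satisfies
\[
\zeta_k\le\bar\zeta+L\gamma\bar\zeta+\sqrt{L\gamma}\,\nu\le\tfrac54\bar\zeta+\tfrac12\nu .
\]
The square of the right side equals $\frac74\bar\zeta^2+\frac73\nu^2-\frac1{48}(3\bar\zeta-10\nu)^2$. Hence $X_t\le\frac74\bar\zeta^2+\frac73\nu^2$, and \eqref{eq:sgd} gives
\begin{equation}
\E F(\theta^{t,K})\le\E F(\theta^t)-\tfrac12\gamma X_t+\tfrac53\gamma\nu^2 .\label{eq:A}
\end{equation}

(B) Let $P_t$ be the expected change of $F$ over the projected steps of round $t$. By \eqref{eq:proj} and Assumption~3, each direction $\widetilde g=\sum_q\omega^q\widetilde g^q$ satisfies $\|\widetilde g\|\le G$ and $\ip v{\widetilde g}\ge0$. As in \cite{ma}, one step therefore raises $F$ by at most $\alpha G\|v-\nabla F\|+L\alpha^2G^2/2$. Thus
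\begin{equation}
P_t\le\tfrac12\gamma(2\rho\delta+L\alpha G\rho).\label{eq:B1}
\end{equation}
The $S$ steps together also move the model by at most $\gamma\rho$. Smoothness at $\theta^{t,K}$ and Young's inequality give
\begin{equation}
P_t\le\gamma\rho\sqrt{X_t}+\tfrac12L\gamma^2\rho^2\le\tfrac14\gamma X_t+\tfrac98\gamma\rho^2 .\label{eq:B2}
\end{equation}

(C) Local and projected steps leave the balances unchanged. By \eqref{eq:A} and Lemma~\ref{lem:potential}, round $t$ increases $\E\Psi$ by at most
\[
-\tfrac12\gamma X_t+\tfrac53\gamma\nu^2+P_t+Rb .
\]
Initially $\Psi=\Delta+w$, and at the end $\Psi\ge\overline W_{RT+1}$. Summing over the rounds,
\[
\frac\gamma2\sum_tX_t+\E\overline W_{RT+1}\le\Delta+B+\frac53\gamma T\nu^2+\sum_tP_t .
\]
Note that $\sum_tX_t\ge T\cE_T$. Inserting \eqref{eq:B1} and multiplying by $2/(\gamma T)$ bounds the left side of \eqref{eq:main} by
\[
\frac{2(\Delta+B)}{\gamma T}+\frac{10}3\nu^2+2\rho\delta+L\alpha G\rho .
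\]
Inserting \eqref{eq:B2} instead, moving $\frac\gamma4\sum_tX_t$ to the left and multiplying by $4/(\gamma T)$ bounds it by
\[
\frac{4(\Delta+B)}{\gamma T}+\frac{20}3\nu^2+\frac92\rho^2 .
\]
These two bounds prove part (i).

(D) Work on the event of Lemma~\ref{lem:drawdown}. Suppose that the channel is suspended at $m\ge1$ steps of $[n_0,n_1]$, and let $n$ be the last of them. By \eqref{eq:update} and \eqref{eq:trunc},
\begin{align*}
h>W_n&=W_{n_0}+(m-1)b+\sum_{k=n_0}^{n-1}A_k(y_k+b)\\
&\ge W_{n_0}+(m-1)b-h\ln\frac1\varepsilon-\sum_{k=n_0}^{n_1}[d_k-b]_+ .
\end{align*}
So the integer $m-1$ is strictly smaller than the quantity inside the ceiling in \eqref{eq:skip}, which proves that bound. Finally, a step is shortened only if $x_n<-h$. If $d_n\le h/2$, then \eqref{eq:xlower} shows that this forces $Z_n<-h/2$. By Chebyshev's inequality, this has conditional probability at most $4s_n^2/h^2$.
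\end{IEEEproof}

\section{Lower Bounds\label{sec:lower}}

We now show that the dependence on the step length in Corollaries~\ref{cor:floor} and~\ref{cor:old} cannot be improved. As in the upper bounds, proposals are arbitrary vectors. One channel suffices.

\subsection{Compared Methods}

A \emph{span method} starts at $\theta^0=0$. In each round it receives $R$ proposals $u_n$, one at a time, and assigns them scales $\lambda_n\in[0,1]$. It also obtains at most $M$ private gradients per round, each from a fresh sample. We require that
\begin{enumerate}
\item all models and query points lie in the span of the proposals and private gradients seen so far;
\item $\theta^t+\sum_{n\le Rt}\lambda_nu_n$ lies in the span of the private gradients obtained before round $t$.
\end{enumerate}
All choices may be random and may depend on the entire history. Algorithm~\ref{alg:credit} with $S=0$ and $J=1$ is a span method with $M=K+R$.

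A span method is of \emph{surgery type} if $\lambda_n\ge1/2$ whenever all private gradients of the current round are zero. This covers every rule that corrects a proposal only by adding a linear combination of current and past private gradients, since then $\lambda_n=1$. Examples are one-sided projection and the updates of \cite{bloop,cortild}. It also covers the update of \cite{ma}, with $S$ in the role of $R$, when $\alpha_tg^q=u_n$ for all three modalities and $\omega^{\mathrm{rel}}\le1/2$. (The values of $\omega^{\mathrm{rel}}$ reported in \cite{ma} are below $0.05$.)

\subsection{Optimality of the Rates}

\begin{thm}[Limits of validation]\label{thm:lower}
Fix $L,\sigma,a>0$ and positive integers $R,M,T$. In each case below there are a convex $L$-smooth loss minimized at $0$, unbiased private gradients with second moment at most $\sigma^2$, and a fixed sequence of proposals of norm $a$ with the stated property.

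(a) Let $m_1=(\sigma^2/(ML^2R^2a^2))^{1/3}$ lie in $[1,T/2]$. Then every method of surgery type has
\[
\cE_T\ge\frac1{128}\Big(\frac{LRa\sigma^2}{M}\Big)^{2/3}.
\]

(b) Let $m_2=\sigma/(4La\sqrt{MR})$ lie in $[1,T/8]$. Then, for every span method, all proposals are $a$-benign. If the method satisfies $\E\sum_n\lambda_n\ge RT/2$, then
\[
\cE_T\ge\frac1{128}L\sigma a\sqrt{\frac RM}.
\]
\end{thm}

The proof uses an oracle that reveals the gradient only rarely, a device taken from \cite{arjevani}. The exponent $2/3$ is familiar from the tracking of drifting minimizers \cite{cutler}.

\begin{IEEEproof}
Work in $\mathbb R^{RT}$ with orthonormal basis $(e_k)$. For a radius $r>0$ chosen below, let
\[
F(\theta)=\begin{cases}\frac L2\|\theta\|^2,&\|\theta\|\le r,\\ Lr\|\theta\|-\frac L2r^2,&\|\theta\|>r.\end{cases}
\]
This function is convex. Its gradient is $L$ times the projection of $\theta$ onto the ball of radius $r$. The gradient is therefore $L$-Lipschitz, parallel to $\theta$, and of norm $L\min\{\|\theta\|,r\}$.

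Put $p=L^2r^2/\sigma^2$, which will be less than one. Attach an independent Bernoulli$(p)$ variable $\xi$ to each of the $M$ possible queries of each round, and answer a query at $\theta$ with $\xi\nabla F(\theta)/p$. This answer is unbiased, and its second moment is at most $L^2r^2/p=\sigma^2$.

Call a set of rounds \emph{silent} if all its variables $\xi$ vanish. A set of $k$ rounds fails to be silent with probability at most $kMp$. Answers are parallel to queries, so by induction every model and every private gradient lies in the span of the proposals received so far.

(a) Let $m=\lfloor m_1\rfloor\ge m_1/2$ and $r=mRa/2$. Then $p=m^2/(4Mm_1^3)\le1/(4Mm)$. Divide the rounds into consecutive phases of $2m$ rounds, and propose $ae_k$ throughout phase $k$. There are at least $T/(4m)$ complete phases, and each is silent with probability at least $1/2$.

Suppose that the complete phase $k$ is silent. Its private gradients are zero, and all earlier ones are orthogonal to $e_k$. Every scale in the phase is at least $1/2$. Hence $|\ip{\theta^t}{e_k}|\ge mRa/2=r$ at the start of each of its last $m$ rounds, and $\|\nabla F(\theta^t)\|=Lr$ there. Consequently
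\[
\cE_T\ge\frac1T\cdot\frac T{4m}\cdot\frac m2\,L^2r^2=\frac{L^2R^2a^2m^2}{32}\ge\frac{L^2R^2a^2m_1^2}{128},
\]
which is the claim.

(b) Let $m=\lfloor m_2\rfloor\ge m_2/2$ and $r^2=mRa^2$. Then $p=m/(16Mm_2^2)\le1/(16Mm)$. Propose $u_n=ae_n$. When $u_n$ arrives, the model lies in the span of $e_1,\dots,e_{n-1}$. Both the true and the stochastic gradient at that model are orthogonal to $u_n$. Thus $c_n=s_n=0$, and the proposal is $a$-benign.

For $1\le t<T$, let $I_t$ index the proposals of rounds $\max\{t-m,0\},\dots,t-1$, so that $|I_t|\le mR$. These rounds are silent with probability at least $15/16$. In that case $\ip{\theta^t}{e_n}=-a\lambda_n$ for all $n\in I_t$. Since $a^2\sum_{n\in I_t}\lambda_n^2\le r^2$, we then have $\|\nabla F(\theta^t)\|^2\ge L^2a^2\sum_{n\in I_t}\lambda_n^2$. Therefore
\[
\E\|\nabla F(\theta^t)\|^2\ge L^2a^2\Big(\sum_{n\in I_t}\E\lambda_n^2-\frac{mR}{16}\Big).
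\]
Every proposal outside the last $m$ rounds belongs to exactly $m$ of the sets $I_t$. By the Cauchy--Schwarz inequality, $\sum_n\E\lambda_n^2\ge RT/4$. Summing over $t$ and using $m\le T/8$,
\begin{align*}
T\cE_T&\ge L^2a^2\Big(m\Big(\frac{RT}4-mR\Big)-\frac{mRT}{16}\Big)\\
&\ge\frac{L^2a^2mRT}{16}\ge\frac{L^2a^2m_2RT}{32}.
\end{align*}
Substituting $m_2$ completes the proof.
\end{IEEEproof}

The term $T^{-1/2}$ is necessary even when all proposals are zero. Arjevani et al.\ \cite{arjevani} prove that there are absolute constants $c,c'>0$ with the following property. For $\epsilon\le c\sqrt{L\Delta}$, a randomized algorithm that guarantees $\E\|\nabla F\|\le\epsilon$ for all $L$-smooth losses with initial gap at most $\Delta$, in all dimensions, and for all unbiased oracles of variance at most $\sigma^2$, needs at least $c'L\Delta\sigma^2\epsilon^{-4}$ queries. Applied to a uniformly sampled iterate, this gives worst-case error $\cE_T=\Omega(\sigma\sqrt{L\Delta/(MT)})$ for large $T$.

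Now fix all parameters other than $T$ and $a$, with $\delta=\sigma$ and $\Delta>0$. For small $a$ we have $m_1,m_2\ge1$. If $m_1>T/2$ or $m_2>T/8$, the corresponding power of $a$ is $O(1/T)$ and is dominated by $T^{-1/2}$. We obtain the last two rows of Table~\ref{tab:rates}:
\begin{itemize}
\item The optimal error of surgery-type methods is $\Theta(T^{-1/2}+a^{2/3})$. By Corollary~\ref{cor:old}, the update of \cite{ma} attains it.
\item The optimal error of span methods that retain, in expectation, at least half of an always $a$-benign channel is $\Theta(T^{-1/2}+a)$. Algorithm~\ref{alg:credit} attains it. Indeed, Corollary~\ref{cor:floor} gives $\E\lambda_n\ge1-\varepsilon-1/\tau\ge1/2$ for such a channel when $\varepsilon\le1/4$ and $\tau\ge4$.
\end{itemize}
For $R\le K$ and $M=K+R$, Theorem~\ref{thm:lower}(b) matches the second term of \eqref{eq:rate} in every parameter, up to an absolute constant.

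\section{Conclusions\label{sec:conclusions}}

We have shown that the error floor of private-gradient validation can be removed by keeping one balance per source. The resulting method has the rate of local SGD under arbitrary Byzantine messages. It retains benign distillation steps of length $T^{-1/2}$, where the theorem of \cite{ma} allows $T^{-1}$ and no surgery rule can exceed $T^{-3/4}$ in the worst case. The length $T^{-1/2}$ is optimal among span methods.

The results have the following limits. As in \cite{ma}, they concern the average stationarity of the private loss, not the last iterate or test accuracy, and we report no experiments. An attack that is invisible to the private loss must still be handled by the teacher construction, and an honest teacher that persistently opposes this loss will be suspended. The method needs upper bounds on $L$ and $\delta$. The lower bounds treat proposals as arbitrary vectors, and we do not claim that a particular logit filter lets those vectors through. Finally, we have not determined whether the recovery time in Corollary~\ref{cor:floor}, or the difference between $\bar\Delta$ and $\Delta$ in \eqref{eq:rate}, can be reduced.

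\begin{thebibliography}{99}
\bibitem{fedmd} D. Li and J. Wang, ``FedMD: Heterogenous federated learning via model distillation,'' arXiv:1910.03581, 2019.
\bibitem{ma} X. Ma, H. Shen, H. Tian, W. Ke, and W. Lyu, ``Robust decentralized federated distillation via multi-modality knowledge collaboration,'' arXiv:2609.07230, 2026.
\bibitem{cronus} H. Chang, V. Shejwalkar, R. Shokri, and A. Houmansadr, ``Cronus: Robust and heterogeneous collaborative learning with black-box knowledge transfer,'' arXiv:1912.11279, 2019.
\bibitem{roux} C. Roux, M. Zimmer, and S. Pokutta, ``On the Byzantine-resilience of distillation-based federated learning,'' in \emph{ICLR}, 2025.
\bibitem{zeno} C. Xie, O. Koyejo, and I. Gupta, ``Zeno++: Robust fully asynchronous SGD,'' in \emph{ICML}, 2020.
\bibitem{bygars} J. Regatti, H. Chen, and A. Gupta, ``ByGARS: Byzantine SGD with arbitrary number of attackers,'' arXiv:2006.13421, 2020.
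\bibitem{bant} G. Molodtsov \emph{et al.}, ``Bant: Byzantine antidote via trial function and trust scores,'' arXiv:2505.07614, 2025.
\bibitem{alistarh} D. Alistarh, Z. Allen-Zhu, and J. Li, ``Byzantine stochastic gradient descent,'' in \emph{NeurIPS}, 2018.
\bibitem{karimireddy} S. P. Karimireddy, L. He, and M. Jaggi, ``Learning from history for Byzantine robust optimization,'' in \emph{ICML}, 2021.
\bibitem{guard} I. Pr\'emont-Schwarz, J. V\'itk\r{u}, and J. Feyereisl, ``A simple guard for learned optimizers,'' in \emph{ICML}, 2022.
\bibitem{agem} A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny, ``Efficient lifelong learning with A-GEM,'' in \emph{ICLR}, 2019.
\bibitem{pcgrad} T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn, ``Gradient surgery for multi-task learning,'' in \emph{NeurIPS}, 2020.
\bibitem{bloop} Y.-G. Hsieh, J. Thornton, E. Ndiaye, M. Klein, M. Cuturi, and P. Ablin, ``Careful with that scalpel: Improving gradient surgery with an EMA,'' in \emph{ICML}, 2024.
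\bibitem{ahmadi} M. M. Ahmadi, J. Cao, A. Mokhtari, and E. Yazdandoost Hamedani, ``Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization,'' arXiv:2607.10957, 2026.
\bibitem{cortild} D. Cortild, M. Staudigl, J. Peypouquet, and C. Cartis, ``Stochastic nonconvex bilevel optimization: Improved rates without rare-visit assumption,'' arXiv:2609.06580, 2026.
\bibitem{ajalloeian} A. Ajalloeian and S. U. Stich, ``On the convergence of SGD with biased gradients,'' arXiv:2008.00051, 2020.
\bibitem{conservative} Y. Wu, R. Shariff, T. Lattimore, and C. Szepesv\'ari, ``Conservative bandits,'' in \emph{ICML}, 2016.
\bibitem{foster} D. P. Foster and R. A. Stine, ``$\alpha$-investing: A procedure for sequential control of expected false discoveries,'' \emph{J. R. Stat. Soc. B}, vol. 70, 2008.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
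\bibitem{hannaford} B. Hannaford and J.-H. Ryu, ``Time-domain passivity control of haptic interfaces,'' \emph{IEEE Trans. Robot. Autom.}, vol. 18, 2002.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{bennett} G. Bennett, ``Probability inequalities for the sum of independent random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 57, 1962.
\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, 2023.
\bibitem{cutler} J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{J. Mach. Learn. Res.}, vol. 24, 2023.
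\end{thebibliography}

\end{document}
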